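# Short Proofs for Dominating Pairs via the Total Variation Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical privacy accounting rests on the *dominating pairs* of Zhu, Dong and Wang: every mechanism has a tight pair, pairs multiply under adaptive composition, and pairs mix under sampling. We give short, self-contained proofs of these results on arbitrary measurable output spaces. The starting point is that $(P,Q)$ dominates $(A,B)$ exactly when $\|sA+tB\|\le\|sP+tQ\|$ for all *real* $s,t$. Sampling is a linear substitution in $(s,t)$, so one triangle inequality proves the sampling theorem for both sampling schemes and both directions of the neighboring relation. Integrating the same norm inequality proves composition. We use no trade-off functions, no duality theorem and no form of Blackwell's theorem.

## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what the output of an algorithm reveals about one record. Private learning algorithms run many adaptive steps, each on a random sample of the data. Accountants based on privacy loss distributions (Sommer et al., 2019; Koskela et al., 2020) analyze them by computing with one pair of distributions per step.

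Zhu, Dong and Wang (2022), henceforth ZDW, showed why such a computation covers *all* neighboring datasets. Their main result is a calculus of dominating pairs, stated as two theorems: adaptive composition (their Theorem 10) and amplification by sampling (their Theorem 11). It is supported by the existence of tight pairs (their Proposition 8 and Lemma 9). The sampling theorem has by far the longest proof. Table 1 lists what the known approaches require.

| Approach | Sampling | Composition |
|---|---|---|
| ZDW | Fenchel duality with trade-off functions, inversion of those functions, a mixture lemma, a bijection between copied subsets | Two chains of double integrals with density ratios |
| Blackwell's theorem | Coupling, existence of simulating kernels | Existence of simulating kernels, chosen measurably in the first output |
| Hockey-stick calculus (Balle et al., 2018; Schuchardt et al., 2024) | Coupling, joint convexity, a change of order valid on part of the range, a reversal step | — |
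| This paper (Lemma 3) | Coupling, triangle inequality | One integral inequality, used twice |

*Table 1: Ingredients of the proofs.*

We prove all of these statements at full strength.

1. **Sampling.** The four assertions of the sampling theorem (Poisson or subset sampling, adding or removing a record) follow together from one line. This is the principal simplification.
2. **Composition.** We keep ZDW's plan of replacing one mechanism at a time, so the gain here is smaller. The calculation shrinks to one display, never divides by a density, and needs no densities for the adaptive mechanism.
3. **Tight pairs.** We obtain ZDW's explicit pair by computing one area in two ways.

The complete proofs are in Appendix B.

**Related work:** The norm criterion is classical. It is the testing criterion for comparing statistical experiments (Torgersen, 1991), and it also appears as the *mixing distance* of Ruch, Schranner and Seligman (1978). The absolute-value form of the hockey-stick divergence is known in DP as well (see, e.g., Iverson et al., 2025). We prove the criterion from scratch. Our contribution is to carry out the calculus of dominating pairs in this form.

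The closest alternative proof of the sampling theorem is that of Schuchardt et al. (2024, Appendix K), who recover it from a framework of couplings and joint convexity extending Balle et al. (2018). Our coupling of neighboring samples is the standard one from this literature (see also Steinke, 2022), and our triangle inequality plays the part of joint convexity. Feldman, McMillan and Talwar (2026, Section 2 and Lemma A.1) give a recent account of the hockey-stick identities for the two directions. Trade-off versions of composition, sampling and realizability are due to Dong, Roth and Su (2022). Our construction of tight pairs adapts the classical recovery of a distribution from its integrated survival function (Müller and Stoyan, 2002).

ZDW credit Vadhan with a short proof of composition through the theorem of Blackwell (1951, 1953), which turns domination into simulation by post-processing. That route places the work inside Blackwell's theorem.

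## 2 Notations and preliminaries

This section fixes the setting and lists the facts we use.

**Symbols and notations.** A dataset is a finite unordered collection of records, in which repeated values count as distinct records. A mechanism $\mathcal M$ assigns to each dataset $D$ a distribution $\mathcal M(D)$ on a measurable space. A neighboring relation $\simeq$ is a nonempty set of *ordered* pairs of datasets. *Add* neighbors have the form $(D,D\cup\{z\})$, *removal* neighbors have the form $(D\cup\{z\},D)$, and *replacing* neighbors differ by the exchange of one record.

If a finite signed measure $\mu$ has a density with respect to a finite measure $\lambda$, its total variation norm is

$$\|\mu\|=\int\Big|\frac{d\mu}{d\lambda}\Big|\,d\lambda=\sup_{|f|\le1}\int f\,d\mu ,$$

where $f$ ranges over measurable functions. A distribution has norm $1$.

**Definition 1 (Hockey-stick divergence).** Let distributions $P,Q$ have densities $p,q$ with respect to $\lambda=P+Q$. For $\alpha\ge0$,

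$$H_\alpha(P\|Q)=\int(p-\alpha q)_+\,d\lambda=\sup_{W\text{ measurable}}\big[P(W)-\alpha Q(W)\big].$$

We do not assume $P\ll Q$.

**Definition 2 (Domination; ZDW).** Write $(A,B)\preceq(P,Q)$ if $H_\alpha(A\|B)\le H_\alpha(P\|Q)$ for all $\alpha\ge0$. The two pairs may live on different spaces. The pair $(P,Q)$ *dominates* $\mathcal M$ if $(\mathcal M(D),\mathcal M(D'))\preceq(P,Q)$ whenever $D\simeq D'$. It is *tight* if

$$H_\alpha(P\|Q)=\sup_{D\simeq D'}H_\alpha(\mathcal M(D)\|\mathcal M(D'))\quad\text{for all }\alpha\ge0 .$$

**Background facts.** We use only the Radon–Nikodym and Fubini–Tonelli theorems, integration against a Markov kernel, and the fact that a continuous convex function on an interval is an integral of its nondecreasing right derivative.

## 3 Motivation

We first locate the source of the length in existing proofs. Throughout, put

$$Q_\gamma=(1-\gamma)P+\gamma Q .$$

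**The cost of normalizing.** The most direct existing route to the sampling theorem stays with $H_\alpha$. After coupling and joint convexity, it meets the signed measures

$$P-\alpha Q_\gamma=\big(1-\alpha(1-\gamma)\big)P-\alpha\gamma Q,\qquad Q_\gamma-\alpha P=\gamma Q-(\alpha-1+\gamma)P .$$

To apply the hypothesis, one divides by the leading coefficient and computes a new order. For $0<\gamma<1$, this fails in the first expression when $\alpha\ge1/(1-\gamma)$, and it gives a negative order in the second when $\alpha<1-\gamma$. These ranges are handled separately. The second expression also has $P$ and $Q$ in the wrong order, which calls for a reversal identity.

The same normalization makes ZDW's composition proof divide by densities that may vanish.

**The cost of changing representation.** ZDW prove the sampling theorem for trade-off functions. They then need Fenchel duality to return to $H_\alpha$, and inverse functions to pass from adding a record to removing one.

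**Summary.** These steps arise because $H_\alpha$ measures $sP+tQ$ only at $(s,t)=(1,-\alpha)$, and this half-line is not preserved by mixing, reversal or multiplication by densities. The whole plane is preserved by all three, so we work there.

## 4 Main results

We state the lemma that extends domination to the plane, followed by the results of ZDW in their original order.

### 4.1 Norm representation

**Lemma 3.** *$(A,B)\preceq(P,Q)$ if and only if*

$$\|sA+tB\|\le\|sP+tQ\|\qquad\text{for all }s,t\in\mathbb R. \tag{1}$$

Exchanging the names of $s$ and $t$ shows that (1) expresses $(B,A)\preceq(Q,P)$ at the same time.

### 4.2 Tight pairs, composition and subsampling

**Proposition 4 (ZDW, Proposition 8).** *For every mechanism and neighboring relation, a tight dominating pair exists.*

This follows from a description of all hockey-stick curves. Let $\mathcal H$ be the set of convex nonincreasing functions $H:[0,\infty)\to\mathbb R$ with $H(0)=1$ and $H(\alpha)\ge(1-\alpha)_+$. Write $H^*(y)=\sup_{\alpha\ge0}[\alpha y-H(\alpha)]$.

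**Lemma 5 (ZDW, Lemma 9).** *The functions $\alpha\mapsto H_\alpha(P\|Q)$ are exactly the members of $\mathcal H$. Each $H\in\mathcal H$ is realized on $[0,1]$ by the uniform distribution $Q$ and the distribution $P$ whose CDF is $1+H^*(x-1)$ for $0\le x<1$.*

In the adaptive composition $(\mathcal M,\mathcal M')$, we draw $x\sim\mathcal M(D)$, then draw $y\sim\mathcal M'(D,x)$, and release $(x,y)$. As usual, $x\mapsto\mathcal M'(D,x)$ is a Markov kernel.

**Theorem 6 (Adaptive composition; ZDW, Theorem 10).** *Fix any neighboring relation. Suppose that $(P,Q)$ dominates $\mathcal M$, and that $(P',Q')$ dominates $\mathcal M'(\cdot,x)$ for every output $x$. Then $(P\times P',Q\times Q')$ dominates $(\mathcal M,\mathcal M')$.*

There are two sampling schemes.

- **Poisson sampling.** $S_{\mathrm{Poisson}}$ keeps each record independently with probability $\gamma\in[0,1]$.
- **Subset sampling.** Fix $1\le m<n$ and set $\gamma=m/n$. On a dataset of size $n-1$ or $n$, $S_{\mathrm{Subset}}$ returns a uniformly random subset of size $m$.

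**Theorem 7 (Amplification by sampling; ZDW, Theorem 11).** *Suppose that either*

1. *$S=S_{\mathrm{Poisson}}$ and $(P,Q)$ dominates $\mathcal M$ for add neighbors, or*
2. *$S=S_{\mathrm{Subset}}$ and $(P,Q)$ dominates $\mathcal M$ for replacing neighbors.*

*Then $\mathcal M\circ S$ is dominated by $(P,Q_\gamma)$ for add neighbors and by $(Q_\gamma,P)$ for removal neighbors.*

**Remark (A misprint).** In case 1, ZDW print the removal pair as $((1-\gamma)Q+\gamma P,\,Q)$. That pair fails under the stated hypothesis (Appendix A). Theorem 7 is the version their proof establishes, and the version quoted by Lebeda et al. (2024, Theorem 10). The printed pair is correct when $(P,Q)$ dominates $\mathcal M$ for *removal* neighbors. In that case $(Q,P)$ dominates for add neighbors by Lemma 3, and Theorem 7 applied to $(Q,P)$ gives the printed pair.

By induction, Theorems 6 and 7 give product pairs for any adaptive sequence of independently sampled mechanisms. The larger of the add and removal bounds then gives the usual add/remove guarantee.

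## 5 Conclusion

Domination is a norm inequality on the linear combinations of two distributions. Reversal permutes the coefficients, sampling changes them linearly, and composition lets them depend on the other output. This yields both theorems of ZDW without passing to another representation of privacy. The numerical part of their paper, which evaluates the resulting pairs by Fourier inversion, applies unchanged.

## Appendix A. The order of the removal pair

**Example 8.** Let $P$ be the point mass at $0$ and let $Q$ be uniform on $\{0,1\}$. Set $\mathcal M(\emptyset)=P$, and $\mathcal M(D)=Q$ for nonempty $D$. Add neighbors produce only the pairs $(P,Q)$ and $(Q,Q)$, so $(P,Q)$ dominates $\mathcal M$ for add neighbors.

After Poisson sampling with $\gamma>0$, the removal neighbors $(\{z\},\emptyset)$ give $H_2(Q_\gamma\|P)=\gamma/2$. But $(1-\gamma)Q+\gamma P\le2Q$, so the pair $((1-\gamma)Q+\gamma P,\,Q)$ has $H_2=0$ and does not dominate.

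## Appendix B. Proofs of the main results

Sections B.3 and B.4 each depend only on B.1. Section B.2 is independent of the others.

### B.1 The norm representation

*Proof of Lemma 3.* Integrating $|w|=2w_+-w$ at $w=p-\alpha q$ gives

$$\|P-\alpha Q\|=2H_\alpha(P\|Q)-(1-\alpha),$$

and likewise for $(A,B)$. So $(A,B)\preceq(P,Q)$ says exactly that (1) holds at the points $(1,-\alpha)$ with $\alpha\ge0$. Every $(s,t)$ with $st<0$ is a real multiple of such a point, and (1) is preserved by scaling. If $st\ge0$, both sides of (1) equal $|s|+|t|$. ∎

### B.2 Existence of tight pairs

*Proof of Lemma 5 and Proposition 4.* By Definition 1, $\alpha\mapsto H_\alpha(P\|Q)$ is a supremum of nonincreasing affine functions that are at most $1$ and include $0$ and $1-\alpha$. It therefore lies in $\mathcal H$. For the same reason, so does $\alpha\mapsto\sup_{D\simeq D'}H_\alpha(\mathcal M(D)\|\mathcal M(D'))$. Both statements follow once we realize an arbitrary $H\in\mathcal H$ by the stated pair.

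Since $1-\alpha\le H(\alpha)\le1$, the function $H$ is continuous at $0$ and has right derivative at least $-1$ there. Let $g$ be minus its right derivative, and let $c=\lim_{\alpha\to\infty}H(\alpha)\ge0$. Then $g$ is nonincreasing, $0\le g\le1$, and $\int_\alpha^\infty g=H(\alpha)-c$. In particular, $g$ tends to $0$. Consider the region

$$G=\{(x,\beta)\in[0,1)\times[0,\infty):\ g(\beta)>1-x\}.$$

Its horizontal section at height $\beta$ has length $g(\beta)$. Its vertical section at $x$ is a bounded, possibly empty, interval starting at $0$. The length $p(x)$ of this interval is nondecreasing in $x$. Computing the area of $G$ above height $\alpha$ in both ways gives

$$\int_0^1(p(x)-\alpha)_+\,dx=\int_\alpha^\infty g(\beta)\,d\beta=H(\alpha)-c. \tag{2}$$

Let $Q$ be uniform on $[0,1]$. Let $P$ have density $p$ on $[0,1)$ and an atom of mass $c$ at $1$. By (2) at $\alpha=0$, $P$ is a distribution. By (2) at general $\alpha$, $H_\alpha(P\|Q)=H(\alpha)$.

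To find the CDF $F$ of $P$, fix $x\in[0,1)$. The event $(x,1]$ gives

$$H(\alpha)\ge1-F(x)-\alpha(1-x)\qquad\text{for all }\alpha\ge0 .$$

Equality holds at $\alpha=p(x)$ because $p$ is nondecreasing. Hence $F(x)=1+H^*(x-1)$. ∎

### B.3 Composition of dominating pairs

*Proof of Theorem 6.* For a distribution $A$ and a Markov kernel $K$, let $A\otimes K$ be the law of $(x,y)$ with $x\sim A$ and $y\sim K_x$. We claim that for any distributions $A,B$ and kernels $K,L$,

$$(K_x,L_x)\preceq(U,V)\text{ for all }x\quad\Longrightarrow\quad(A\otimes K,\,B\otimes L)\preceq(A\times U,\,B\times V). \tag{3}$$

Let $a,b$ be densities of $A,B$ with respect to $\lambda=A+B$. For real $s,t$ and measurable $f$ with $|f|\le1$,

$$\begin{aligned}
\int f\,d(sA\otimes K+tB\otimes L)
&=\int\Big[\int f(x,\cdot)\,d\big(sa(x)K_x+tb(x)L_x\big)\Big]\,d\lambda(x)\\
&\le\int\big\|sa(x)U+tb(x)V\big\|\,d\lambda(x)
=\|sA\times U+tB\times V\|.
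\end{aligned}$$

The inequality is (1) with coefficients $sa(x)$ and $tb(x)$. The last equality is Tonelli's theorem: if $u,v$ are densities of $U,V$ with respect to $U+V$, both sides are the double integral of $|sa(x)u(y)+tb(x)v(y)|$. Taking the supremum over $f$ and applying Lemma 3 proves (3).

Now fix $D\simeq D'$ and put $A=\mathcal M(D)$, $B=\mathcal M(D')$, $K_x=\mathcal M'(D,x)$ and $L_x=\mathcal M'(D',x)$. Then

$$(A\otimes K,\,B\otimes L)\preceq(A\times P',\,B\times Q')\preceq(P\times P',\,Q\times Q').$$

The first step is (3). The second is (3) with the coordinates exchanged: the initial distributions are $P',Q'$, and the kernels are the constants $A,B$, which satisfy $(A,B)\preceq(P,Q)$. ∎

### B.4 Amplification by sampling

*Proof of Theorem 7.* Let $D'=D\cup\{z\}$, with $|D|=n-1$ in case 2. Define two random datasets $T,T'$.

1. For Poisson sampling, let $T$ be a Poisson sample of $D$, and let $T'=T\cup\{z\}$.
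2. For subset sampling, order $D$ uniformly at random. Let $T$ be the first $m$ records, and let $T'$ be the first $m-1$ records together with $z$.

Every outcome $(T,T')$ is a pair of add neighbors in case 1 and of replacing neighbors in case 2. So $(\mathcal M(T),\mathcal M(T'))\preceq(P,Q)$ always holds.

In both schemes, a sample of $D$ is distributed as $T$. A sample of $D'$ contains $z$ with probability $\gamma$ and is then distributed as $T'$; otherwise it is distributed as $T$. The output distributions of $\mathcal M\circ S$ on $D$ and $D'$ are therefore the finite mixtures

$$A=\mathbb E\,\mathcal M(T),\qquad B=\mathbb E\big[(1-\gamma)\mathcal M(T)+\gamma\mathcal M(T')\big].$$

Given real $s,t$, put $s'=s+(1-\gamma)t$ and $t'=\gamma t$. By the triangle inequality and (1),

$$\|sA+tB\|=\big\|\mathbb E\big[s'\mathcal M(T)+t'\mathcal M(T')\big]\big\|\le\|s'P+t'Q\|=\|sP+tQ_\gamma\|.$$

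By Lemma 3, this says both $(A,B)\preceq(P,Q_\gamma)$ and $(B,A)\preceq(Q_\gamma,P)$. These are the assertions for add and removal neighbors. ∎
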